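# Analytic paths and strong KKT conditions for weak sharp solutions of analytic max-eigenvalue composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex-composite problems on $\mathbb R^n$ whose objective and constraint functions are largest eigenvalues of real analytic symmetric matrix functions. This class contains analytic nonlinear, second-order cone and semidefinite programs. Weak sharpness is understood in the penalty sense of Zheng and Ng. Without convexity or a constraint qualification, we prove that every continuous path of weak sharp solutions is a uniform limit of analytic paths of such solutions. Hence each connected component of weak sharp solutions has one dimension and one optimal partition, and a relative strong KKT condition holds wherever that partition is attained. The main tool is an analytic selection theorem for one-parameter analytic matrix inequalities with a uniform error bound. For scalar data we obtain an exact Lagrangian identity with positive analytic multipliers. For polynomial programs with a compact feasible set and a connected, weakly sharp solution set, we show that exactness of Schmüdgen's certificate is equivalent to an ideal membership.

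**Keywords** Convex-composite optimization · Weak sharp solution · Strong KKT condition · Analytic selection · Strict complementarity

**Mathematics Subject Classification** 90C31 · 90C22 · 49J53 · 14P15

## 1 Introduction

Let $X=\mathbb R^n$, let $\mathbb S^q$ be the space of real symmetric $q\times q$ matrices, and let $\lambda_{\max}$ denote the largest eigenvalue. We study the problem

$$\min\ \phi_0(x)\quad\text{s.t.}\quad \phi_i(x)\le 0,\quad i=1,\dots,m, \tag{1.1}$$

under the standing assumption

$$\phi_i=\lambda_{\max}\circ F_i,\qquad F_i:X\to\mathbb S^{q_i}\ \text{real analytic}\quad(i=0,\dots,m). \tag{1.2}$$

Functions of the form (1.2) are convex-composite. Their class is closed under finite maxima (direct sums) and finite sums (Kronecker sums). It contains all analytic functions, as well as the $\ell^1$, $\ell^2$, $\ell^\infty$, spectral and nuclear norms of analytic maps.

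Write $\Omega$ for the feasible set. For $\bar x\in\Omega$ put $S_{\bar x}:=\{x\in\Omega:\phi_0(x)\le\phi_0(\bar x)\}$, and let $I(\bar x)$ be the set of active constraints. Building on Burke and Ferris [5], Zheng and Ng [20] call $\bar x$ a (local) *weak sharp solution* if there are $\eta,\tau>0$ such that

$$\eta\, d(x,S_{\bar x})\le\phi_0(x)-\phi_0(\bar x)+\tau\sum_{i=1}^m[\phi_i(x)]_+\quad\text{for all }x\text{ near }\bar x. \tag{1.3}$$

For $\phi_0=0$ this is the local error bound for the constraints. In [20], isolated weak sharp solutions are linked to the *strong KKT condition* $0\in\operatorname{int}K(\bar x)$, where

$$K(u):=\partial\phi_0(u)+\sum_{i\in I(u)}\mathbb R_+\partial\phi_i(u).$$

For non-isolated solutions, the conditions of [20] involve the normal cones of $S_{\bar x}$ at all nearby points. Later criteria use tangent cones [19] or subdifferentials outside the solution set [13].

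These criteria do not tell us what the solution set and its multipliers look like. In convex programming, much of the answer comes from joining solutions by segments. The solution set has the same dimension everywhere. In linear and semidefinite programming, the active constraints and the ranks are constant on its relative interior, which gives the optimal partition. For linear programs, Goldman and Tucker [9] add strict complementarity. We ask how much of this structure follows from weak sharpness when convexity is absent.

For smooth equations, an error bound makes the solution set a manifold (Behling and Iusem [3]; see also [10]). Inequalities are different. The system $0\le y\le x^2$ has an error bound, but its solution set is pinched at the origin. With $C^\infty$ data one side of the pinch can even collapse to a curve. Lewis, Nicolae and Tian [12] construct $C^1$ feasible paths in amenable sets, but $C^1$ paths cannot carry dimensions or ranks through a pinch. Analytic paths can, and our main aim is to show that they exist.

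Let $\Sigma$ be a connected component of the set of weak sharp solutions of (1.1). Under (1.2), we prove the following in Sect. 4.

(a) Every continuous path in $\Sigma$ is a uniform limit of analytic paths in $\Sigma$, with any finite number of its values preserved.

(b) An analytic function that vanishes on a nonempty open part of $\Sigma$ vanishes on $\Sigma$.

(c) The points of $\Sigma$ at which all active eigenspaces have minimal dimension form a dense open analytic manifold of a single dimension. At each of them, strictly complementary multipliers exist and the strong KKT condition holds relative to the normal space.

These results rest on a selection theorem, proved in Sect. 3, for analytic inequalities $H(t,x)\succeq0$ with one real parameter. If an error bound holds locally uniformly in $t$, then continuous solutions $x(t)$ can be approximated by analytic ones. With strictly feasible solutions this would follow from the Weierstrass theorem. Here the feasible sets may have empty interior and may change dimension with $t$.

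Section 5 treats scalar data, $q_i=1$. Then $\Sigma$ lies in an analytic manifold of its own dimension, and an exact Lagrangian identity holds around every point of $\Sigma$. Constant rank conditions are known to imply error bounds [2], and this gives a partial converse. It also yields a one-point strong KKT characterization of weak sharpness when the solutions form a manifold, and exact positivity certificates for polynomial programs with compact feasible set and connected, weakly sharp solution set.

Examples show that (a)–(c) fail for $C^\infty$ data, for general convex outer functions, and under Hölder error bounds with exponents arbitrarily close to one.

## 2 Preliminaries

For $A\in\mathbb S^q$ let $\nu(A):=[\lambda_{\max}(-A)]_+$. This is the distance in operator norm from $A$ to the positive semidefinite cone. We allow $q=0$, with $\nu=0$. A map on a compact interval is called analytic if it extends analytically to a larger open interval.

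Let $O\subset\mathbb R^l\times X$ be open and let $H:O\to\mathbb S^q$ be analytic. Put

$$\Gamma:=\{(t,x)\in O:H(t,x)\succeq0\},\qquad S_t:=\{x:(t,x)\in\Gamma\}.$$

A point $p=(t_0,x_0)\in\Gamma$ is *stable* if, for some $\kappa>0$,

$$d(x,S_t)\le\kappa\,\nu(H(t,x))\quad\text{for all }(t,x)\text{ near }p. \tag{2.1}$$

This is Robinson stability in the terminology of [8]. It is unaffected by shrinking $O$ around $p$, and the stable points form an open subset of $\Gamma$.

The *corank* of a point is the dimension of $\ker H$ there. It is upper semicontinuous. A point of $\Gamma$ is *generic* if the corank is constant on a neighborhood of it in $\Gamma$. A point of least corank in an open subset of $\Gamma$ is generic, so the generic points are open and dense in $\Gamma$.

We often use the following reduction. Write $H$ in blocks according to $\operatorname{range}H(p)\oplus\ker H(p)$, and put

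$$\hat H:=H_{22}-H_{21}H_{11}^{-1}H_{12}.$$

Near $p$, the matrix $H$ is congruent to $H_{11}\oplus\hat H$ through an analytic invertible matrix. Hence $H$ and $\hat H$ give the same set $\Gamma$ and the same coranks, and $\nu(H)$ and $\nu(\hat H)$ are comparable. Moreover $\hat H(p)=0$ and $\partial_x\hat H(p)=\partial_xH_{22}(p)$. Replacing $H$ by $\hat H$ will be called *reducing at $p$*.

The first lemma is a parametric form of a standard property of sets of positive reach [6].

**Lemma 2.1** *Let $p$ be stable. For $(t,x)$ near $p$, the point $x$ has a unique nearest point $\Pi(t,x)$ in $S_t$, and $\Pi$ is continuous.*

*Proof* By (2.1), $\delta:=d(x,S_t)$ is small, so it is attained. Suppose that $a\ne b$ are nearest points, with midpoint $z$. Taylor's formula gives $\nu(H(t,z))\le C\|a-b\|^2$. Therefore

$$\delta\le\|x-z\|+d(z,S_t)\le\delta-\frac{\|a-b\|^2}{8\delta}+\kappa C\|a-b\|^2,$$

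which is impossible for small $\delta$.

Let $(t_k,x_k)\to(t,x)$. Then $d(\Pi(t,x),S_{t_k})\to0$ by (2.1). Thus every cluster point of $\Pi(t_k,x_k)$ is a nearest point to $x$ in $S_t$, and so equals $\Pi(t,x)$. □

From now on $l=1$. Suppose that $H(p)=0$, and put

$$L:=\partial_xH(p),\qquad W:=\ker L.$$

For each $\varepsilon>0$ and all $(t,x),(t,x')$ sufficiently near $p$,

$$\|H(t,x')-H(t,x)-L(x'-x)\|\le\varepsilon\|x'-x\|. \tag{2.2}$$

We call $p$ *balanced* if $Lh\succeq0$ implies $Lh=0$.

Let $P$ and $\pi$ be the orthogonal projections onto $W$ and onto $L(X)$. The map $(t,x)\mapsto(t,Px,\pi H(t,x))$ is an analytic diffeomorphism near $p$. Hence there is an analytic map $\zeta$, defined on a convex neighborhood of $(t_0,Px_0)$, such that $\zeta(t,w)$ is the unique solution near $x_0$ of

$$Px=w,\qquad \pi H(t,x)=0.$$

Put $\Theta(t,w):=H(t,\zeta(t,w))$.

**Lemma 2.2** *Let $p$ be stable and $H(p)=0$.*

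(i) *If $H(t_0,\cdot)$ vanishes on a neighborhood of $x_0$ in $S_{t_0}$, then $p$ is balanced.*

(ii) *There is $\kappa'>0$ such that, for $(t,x)$ near $p$ and $w\in W$ near $Px_0$,*

$$d\big(x,S_t\cap P^{-1}(w)\big)\le\kappa'\big(\nu(H(t,x))+\|Px-w\|\big). \tag{2.3}$$

*The map $(t,x)\mapsto(t,Px)$ from $\Gamma$ to $\mathbb R\times W$ is open near $p$. The nearest point $\Pi(t,w,x)$ to $x$ in $S_t\cap P^{-1}(w)$ is unique and continuous.*

(iii) *If $p$ is balanced and $(t,x)\in\Gamma$ is near $p$, then $H(t,x)=0$ if and only if $\Theta(t,Px)=0$.*

(iv) *The point $p$ is generic if and only if it is balanced and $\Theta\equiv0$. In that case, near $p$, the set $\Gamma=\{H=0\}=\{\pi H=0\}$ is an analytic manifold of codimension $\operatorname{rank}L$.*

*Proof* (i) Let $Lh\succeq0$. By (2.1), $S_{t_0}$ contains points $x_0+sh+O(s^2)$ as $s\downarrow0$. Since $H(t_0,\cdot)$ vanishes at these points, $Lh=0$.

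(ii) We use a Lyusternik–Graves iteration. Let $y\in S_t$ be near $x_0$, and let $h:=w-Py\in W$. Since $Lh=0$, (2.1) and (2.2) give $y'\in S_t$ with $\|y'-y-h\|\le\|h\|/2$. Thus

$$\|w-Py'\|\le\tfrac12\|h\|,\qquad\|y'-y\|\le\tfrac32\|h\|.$$

Iterating, we obtain a point of $S_t\cap P^{-1}(w)$ within $3\|h\|$ of $y$. Starting from $y=\Pi(t,x)$ proves (2.3), and openness follows from (2.3).

For the last assertion, let $(e_i)$ be an orthonormal basis of $W$. Append to $H$ the scalar blocks $\pm\langle e_i,Px-w\rangle$, and apply Lemma 2.1 with parameter $(t,w)$.

(iii) If $H(t,x)=0$, then $x=\zeta(t,Px)$ and so $\Theta(t,Px)=0$. Conversely, let $\Theta(t,Px)=0$ and $y:=x-\zeta(t,Px)\in W^\perp$. Since $H(t,x)\succeq0$, (2.2) gives $\nu(Ly)\le\varepsilon\|y\|$. Since $p$ is balanced, $\nu(L\,\cdot)$ has a positive lower bound on the unit sphere of $W^\perp$. For small $\varepsilon$ this forces $y=0$.

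(iv) The point $p$ is generic exactly when $H=0$ on $\Gamma$ near $p$. The equivalence therefore follows from (i)–(iii). If $\Theta\equiv0$, then $\{\pi H=0\}=\{H=0\}$ near $p$, which gives the last statement. □

## 3 Analytic selections of matrix inequalities

A *selection* is a continuous map $c$ on an interval whose graph lies in $\Gamma$. We begin with the local problem. The argument is modelled on the proof of Rellich's theorem by repeated division by a power of the parameter [16, 1]. The new point is that the error bound forces this power to be even, so that division preserves the inequality on both sides of $t_0$.

**Proposition 3.1** *Let $p=(t_0,x_0)$ be stable and let $\varepsilon>0$. There is an analytic selection $\gamma$ on an open interval about $t_0$ such that $\|\gamma(t_0)-x_0\|<\varepsilon$ and $(t,\gamma(t))$ is generic for $t\ne t_0$.*

*Proof* Take $t_0=0$. We use induction on the corank of $p$, for all systems at once.

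Replace $x_0$ by a point of least corank in a small open neighborhood of $x_0$ in $S_0$, and reduce there. The corank has not increased, $H(p)=0$, and $p$ is balanced by Lemma 2.2(i). If $\Theta\equiv0$, then $p$ is generic and we take $\gamma(t)=\zeta(t,Px_0)$. This covers corank zero.

Otherwise, the lowest homogeneous term of $\Theta$ at $(0,Px_0)$ is nonzero at some vector $(1,w)$. Put $\alpha(t):=\zeta(t,Px_0+tw)$. Then

$$H(t,\alpha(t))=t^jA+O(t^{j+1}),\qquad j\ge1,\quad A\ne0,\quad\pi A=0.$$

The function

$$\tilde H(t,z):=t^{-j}H\big(t,\alpha(t)+t^jz\big)$$

is analytic near $\{0\}\times X$, and $\tilde H(0,z)=A+Lz$. Since $A\perp L(X)$,

$$A+Lz\ne0\quad\text{for all }z\in X. \tag{3.1}$$

By (2.1), $d(\alpha(t),S_t)=O(|t|^j)$. So for small $t\neq0$ there are bounded vectors $z_t$ with $t^j\tilde H(t,z_t)\succeq0$. Taking cluster points as $t\downarrow0$ and as $t\uparrow0$, we find $z_+,z_-$ such that

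$$A+Lz_+\succeq0,\qquad(-1)^j(A+Lz_-)\succeq0.$$

Suppose that $j$ is odd. Adding these inequalities gives $L(z_+-z_-)\succeq0$, so $Lz_+=Lz_-$ because $p$ is balanced. Then $A+Lz_+$ is both positive and negative semidefinite, contrary to (3.1). Hence $j$ is even.

For $t\ne0$, the slices of the system $\tilde H\succeq0$ are therefore $\tilde S_t=t^{-j}(S_t-\alpha(t))$. Dividing (2.1) by $t^j$ gives

$$d(z,\tilde S_t)\le\kappa\,\nu(\tilde H(t,z)) \tag{3.2}$$

for $z$ in any fixed bounded set and small $t\ne0$. Taking cluster points of nearest points extends (3.2) to $t=0$.

Thus $(0,z_+)$ is stable for $\tilde H$. By (3.1), its corank is smaller than that of $p$. The induction hypothesis provides an analytic selection $z(t)$ for $\tilde H$ that is generic for $t\ne0$. Off $t=0$, the map $(t,z)\mapsto(t,\alpha(t)+t^jz)$ is a homeomorphism preserving feasibility and corank. So $\gamma(t):=\alpha(t)+t^jz(t)$ has the required properties. □

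Two of these local selections may lie in different components of the set of generic points, so they cannot simply be patched together. A second induction overcomes this.

Call a selection $c$ on $[a,b]$ *tame*, with finite exceptional set $T$, if $(t,c(t))$ is generic for $t\notin T$ and $c$ is analytic on a neighborhood in $[a,b]$ of each point of $T$. Tame selections that meet at a generic endpoint can be concatenated to a tame selection.

**Proposition 3.2** *Suppose that every point of $\Gamma$ is stable. Then every selection on $[a,b]$ with generic endpoints is a uniform limit of tame selections with the same endpoints.*

*Proof* Let $(A_k)$ be the assertion for selections along which the corank is at most $k$. The assertion $(A_{-1})$ is vacuous. Assume $(A_{k-1})$. We shall prove the following claim.

$(*)$ *Let $p\in\Gamma$ have corank at most $k$, and let $U$ be an open neighborhood of $p$. There is an open neighborhood $V$ of $p$ such that any two generic points $(t_1,x_1),(t_2,x_2)\in V$ with $t_1<t_2$ are joined by a tame selection with graph in $U$.*

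The claim implies $(A_k)$. Indeed, let $U$ be a thin open tube around the graph of the given selection. Subdivide $[a,b]$ so that any two consecutive subdivision points on the graph lie in one of the sets $V$. Move the interior subdivision points slightly to generic points, keeping their order, and join consecutive points by $(*)$.

To prove $(*)$, reduce at $p$. Nearby points of $\Gamma$ with $H\ne0$ then have corank at most $k-1$. Let $\ell$ be the affine map with $\ell(t_i)=x_i$. All curves constructed below stay as close to $p$ as we wish when $V$ is small. By Lemma 2.2(iv), there are three cases.

*Case 1: $p$ is generic.* The selection $t\mapsto\Pi(t,\ell(t))$ consists of generic points.

*Case 2: $p$ is not balanced.* Choose $h$ with $Lh\succeq0$ and $\operatorname{tr}Lh>0$. Let $(t,y)\in\Gamma$ be near $p$ and let $s>0$ be small. By (2.1) and (2.2), the distance from $y+sh$ to $\Pi(t,y+sh)$ is an arbitrarily small multiple of $s$. Hence

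$$\operatorname{tr}H\big(t,\Pi(t,y+sh)\big)\ge\tfrac s2\operatorname{tr}Lh>0. \tag{3.3}$$

In particular, $\{H=0\}$ has no interior in $\Gamma$ near $p$. So $H\ne0$ at the generic points $(t_i,x_i)$. Define

$$c(t):=\Pi\big(t,\ \Pi(t,\ell(t))+(t-t_1)(t_2-t)h\big).$$

This selection joins the two points, and by (3.3) its corank is at most $k-1$ throughout. Now apply $(A_{k-1})$.

*Case 3: $p$ is balanced and $\Theta\not\equiv0$.* The zero set of $\Theta$ is nowhere dense. By Lemma 2.2(ii) and (iii), $\{H=0\}$ again has no interior in $\Gamma$ near $p$. Hence $\Theta(t_i,Px_i)\ne0$.

Put $w(t):=P\ell(t)$. The analytic function $\Theta(t,w(t))$ has a finite zero set $T$ in $[t_1,t_2]$, and $T\subset(t_1,t_2)$. Let $\omega(t):=\prod_{s\in T}(t-s)^{2N}$, and consider the cubes

$$C(t):=\{w\in W:\ |\langle e_i,w-w(t)\rangle|\le\delta\,\omega(t)\text{ for all }i\}.$$

For large $N$, the quotient $\|\Theta(t,w(t))\|/\omega(t)$ has a positive lower bound on $[t_1,t_2]\setminus T$. Since $\Theta$ is locally Lipschitz, for small $\delta>0$ we have

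$$\Theta(t,w)\ne0\quad\text{whenever }t\in[t_1,t_2]\setminus T\text{ and }w\in C(t). \tag{3.4}$$

Let $H^+$ be obtained from $H$ by appending the scalar blocks $\delta\omega(t)\pm\langle e_i,Px-w(t)\rangle$, and let $\Gamma^+$ be its feasible set. For $s\in T$, the point $(s,\zeta(s,w(s)))$ lies in $\Gamma^+$. It is stable for $H^+$: apply (2.3), taking for $w$ the point of $C(t)$ nearest to $Px$. Proposition 3.1 gives a nearby analytic selection $\gamma_s$ for $H^+$ that is generic for $H^+$ when $t\ne s$.

For $t\ne s$ close to $s$, the point $(t,\gamma_s(t))$ is also generic for $H$. To see this, note that the coranks of the blocks are upper semicontinuous and that their sum is locally constant on $\Gamma^+$. So each of them is locally constant on $\Gamma^+$. Since $\omega(t)>0$, the openness in Lemma 2.2(ii) gives arbitrarily close points of $\Gamma^+$ at which all appended blocks are positive. These blocks are therefore positive at $(t,\gamma_s(t))$, and $\Gamma^+=\Gamma$ near that point.

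Choose continuous functions $\chi_s$ with values in $[0,1]$, equal to $1$ near $s$, and with small disjoint supports in $(t_1,t_2)$. Put

$$y:=\Big(1-\sum_{s\in T}\chi_s\Big)\ell+\sum_{s\in T}\chi_s\gamma_s,\qquad c(t):=\Pi\big(t,Py(t),y(t)\big).$$

The selection $c$ joins the two given points and equals $\gamma_s$ near each $s\in T$. Also $Pc(t)=Py(t)\in C(t)$. By (3.4) and Lemma 2.2(iii), the corank along $c$ is at most $k-1$ off $T$.

Remove small open intervals about the points of $T$. On each remaining closed interval, $c$ has generic endpoints and $(A_{k-1})$ applies. Concatenation proves $(*)$. □

The next step makes a tame selection analytic on the whole interval. It uses the rescaling behind Tougeron's implicit function theorem [18].

**Proposition 3.3** *Suppose that every point of $\Gamma$ is stable. Let $c$ be a tame selection on $[a,b]$ with exceptional set $T$.*

(i) *The rank of $H(t,c(t))$ and the codimension of $\Gamma$ at $(t,c(t))$ are constant on $[a,b]\setminus T$.*

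(ii) *The selection $c$ is a uniform limit of analytic selections that agree with it on $T$.*

*Proof* (i) The rank is locally constant off $T$. An analytic matrix function of one variable has the same rank on both sides of a point, close to that point. So the rank has a single value $\rho$ off $T$.

Let $\Phi$ be the vector of all minors of $H$ of order $\rho+1$, and put $D(t):=\partial_x\Phi(t,c(t))$. Near a generic point of rank $\rho$, both $\|\Phi\|$ and $\|\hat H\|$ are comparable with the $(\rho+1)$-st singular value of $H$. So their $x$-derivatives at that point have the same kernel. By Lemma 2.2(iv), for $t\notin T$ the set $\Gamma$ coincides near $(t,c(t))$ with $\{\Phi=0\}$ and is a manifold of codimension $\operatorname{rank}D(t)$. This rank is therefore locally constant off $T$. As before, it has a single value $r$.

(ii) The column space and the row space of $D(t)$ depend continuously on $t\notin T$. They extend continuously across each $s\in T$, as one sees by dividing analytic Plücker coordinates by their common power of $t-s$. Choose continuous orthonormal frames of these two families on $[a,b]$, and approximate them by polynomials. We obtain polynomial matrices $\Lambda(t)$ and $Q(t)$ such that the $r\times r$ matrix $\Lambda DQ$ is invertible off $T$.

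The determinant of $\Lambda DQ$ is analytic near $T$. So is the product of the $\rho$ largest eigenvalues of $H(t,c(t))$, which is a sum of principal minors. Let $\omega(t):=\prod_{s\in T}(t-s)^{2N}$ with $N$ large. Then there is $C>0$ such that, off $T$,

$$\|(\Lambda DQ)^{-1}\|\le C/\omega,\qquad\text{the $\rho$ largest eigenvalues of }H(t,c(t))\text{ are at least }\omega/C. \tag{3.5}$$

Let $\xi_0$ be a polynomial map having the same Taylor coefficients as $c$ up to order $6N-1$ at the points of $T$. Then $(c-\xi_0)/\omega^3$ is continuous. By the Weierstrass theorem, for each $\varepsilon>0$ there is a polynomial map $\xi$ with

$$\|\xi-c\|\le\varepsilon\,\omega^3\quad\text{on }[a,b].$$

The constants below do not depend on $\varepsilon$. Put

$$A:=\Lambda\,\partial_x\Phi(t,\xi)\,Q,\qquad\beta:=\omega^{-3}\Lambda\Phi(t,\xi).$$

For small $\varepsilon$, (3.5) gives $\|\omega A^{-1}\|\le2C$. Since $\Phi(t,c(t))=0$, we also have $\|\beta\|=O(\varepsilon)$. Being bounded and meromorphic, $\omega A^{-1}$ and $\beta$ are analytic on $[a,b]$. By Taylor's formula,

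$$\Lambda\Phi(t,\xi+\omega^2Qz)=\omega^3\beta+\omega^2Az+\omega^4R(t,z),$$

where $R$ is analytic, $\|R\|=O(\|z\|^2)$ and $\|\partial_zR\|=O(\|z\|)$. For small $\varepsilon$, the map

$$z\mapsto-(\omega A^{-1})\big(\beta+\omega R(t,z)\big)$$

is a contraction of a ball of radius $O(\varepsilon)$, uniformly in $t$. Its fixed point $z(t)$ is analytic by the implicit function theorem. Thus $\gamma:=\xi+\omega^2Qz$ is analytic and satisfies

$$\Lambda(t)\Phi(t,\gamma(t))=0,\qquad\|\gamma-c\|=O(\varepsilon)\,\omega^2. \tag{3.6}$$

If $r=0$, we simply take $\gamma=\xi$.

Fix $t^*\in(a,b)\setminus T$. Near $(t^*,c(t^*))$, the set $\{\Lambda\Phi=0\}$ is a manifold of codimension $r$. It contains the manifold $\Gamma=\{\Phi=0\}$, which has the same codimension. So the two coincide on a neighborhood that does not depend on $\varepsilon$. For small $\varepsilon$ it follows that $\Phi(t,\gamma(t))=0$ near $t^*$, and then on all of $[a,b]$ by analyticity.

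Hence $H(t,\gamma(t))$ has rank at most $\rho$. By (3.5) and (3.6), it has $\rho$ positive eigenvalues off $T$ when $\varepsilon$ is small. It is therefore positive semidefinite off $T$. Finally, $\gamma=c$ on $T$ by (3.6). □

**Theorem 3.1** *Let $O\subset\mathbb R\times X$ be open and let $H:O\to\mathbb S^q$ be analytic. Let $c:[a,b]\to X$ be continuous with $H(t,c(t))\succeq0$, and suppose that each point $(t,c(t))$ is stable. Then for every $\varepsilon>0$ there is an analytic map $\gamma:[a,b]\to X$ such that*

$$H(t,\gamma(t))\succeq0\quad\text{and}\quad\|\gamma(t)-c(t)\|<\varepsilon\qquad\text{for all }t\in[a,b].$$

*Proof* Shrink $O$ so that every point of $\Gamma$ is stable. By (2.1), there are points of $\Gamma$ with $t<a$ arbitrarily near $(a,c(a))$, and hence generic ones. Join such a point to $(a,c(a))$ by applying $\Pi$ to a segment. Do the same at $b$. The extended selection has generic endpoints, so Propositions 3.2 and 3.3 apply. □

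*Remark* If the sets $S_t$ are singletons, Theorem 3.1 says that the solution is analytic in $t$. This fails with two parameters, as Rellich's theorem does (cf. [11]). For $t\in\mathbb R^2$ put $a=t_1^2+t_2^2$, $u=t_1^2-t_2^2$ and $v=2t_1t_2$, so that $u^2+v^2=a^2$. Consider the second-order cone constraints

$$\|(u,2v)\|\le y,\qquad\|(y,\sqrt3\,u)\|\le2a. \tag{3.7}$$

Their only solution is $y=h(t):=(t_1^4+14t_1^2t_2^2+t_2^4)^{1/2}$, and $a\le h\le2a$. If $y<h$, the first constraint is violated by $h-y$. If $y>h$, the second is violated by at least $(y-h)/2$. So (2.1) holds. However, $h$ is homogeneous of degree two and is not a quadratic form, so it is not $C^2$ at the origin.

## 4 Relationship between weak sharp solutions, analytic paths and strong KKT conditions

Let $\Sigma$ be a connected component of the set of weak sharp solutions of (1.1), and fix $\bar x\in\Sigma$. By (1.3), every point of $\Sigma$ is a local solution. Each set $\{u\in\Sigma:\phi_0(u)\ge\alpha\}$ is thus open and closed in $\Sigma$, so $\phi_0$ is constant on $\Sigma$. Put

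$$G_0:=\phi_0(\bar x)\,\mathrm{Id}-F_0,\qquad G_i:=-F_i\ \ (1\le i\le m),\qquad G:=G_0\oplus\dots\oplus G_m.$$

Then $S_{\bar x}=\{G\succeq0\}$. By (1.3), near each point of $\Sigma$ there is $\kappa>0$ with

$$d(x,S_{\bar x})\le\kappa\,\nu(G(x)). \tag{4.1}$$

All points of $S_{\bar x}$ near a point of $\Sigma$ are again weak sharp solutions. Applying the projection of Lemma 2.1 to segments shows that $S_{\bar x}$ is locally path connected there. Hence $\Sigma$ is open in $S_{\bar x}$ and path connected.

Choose an open set $U$ with $U\cap S_{\bar x}=\Sigma$. We apply Sect. 3 to $H(t,x):=G(x)$ on $\mathbb R\times U$. Here $\Gamma=\mathbb R\times\Sigma$, all its points are stable, and genericity does not depend on $t$.

**Theorem 4.1** *Assume (1.2), and let $\Sigma$ be a connected component of the set of weak sharp solutions of (1.1).*

(i) *Let $c:[0,1]\to\Sigma$ be continuous and let $T\subset[0,1]$ be finite. Then $c$ is a uniform limit of analytic paths in $\Sigma$ that agree with $c$ on $T$. In particular, any finitely many points of $\Sigma$ lie on one analytic path in $\Sigma$.*

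(ii) *If a function is analytic on a neighborhood of $\Sigma$ and vanishes on a nonempty relatively open subset of $\Sigma$, then it vanishes on $\Sigma$.*

(iii) *If the $F_i$ are polynomial, then the Zariski closure of $\Sigma$ is irreducible, and $\Sigma$ is the image of $\mathbb R^{\dim\Sigma}$ under an analytic semialgebraic map.*

*Proof* (i) Let $u\in\Sigma$, and let $\hat G$ be the reduction of $G$ at $u$. The function $t^{-2}\hat G(u+t^2z)$ is analytic, and the argument for (3.2) shows that $(0,0)$ is a stable point for it. Proposition 3.1 therefore gives an analytic arc $u+t^2z(t)$ in $\Sigma$ that is generic for $t\ne0$.

We may assume $0,1\in T$. For each $s\in T$ take such an arc through $c(s)$, with parameter $t-s$. Patch it into $c$ with a continuous cutoff of small support, and project onto $\Sigma$. This changes $c$ arbitrarily little and makes it equal to the arc near $s$. Remove small intervals about the points of $T$, and apply Proposition 3.2 on the remaining closed intervals. The result is a tame path whose exceptional set can be taken to contain $T$. Proposition 3.3(ii) now gives (i).

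(ii) Join a point of the open subset to any other point of $\Sigma$ by an analytic path, and use the identity theorem in one variable.

(iii) By (ii), the polynomials vanishing on $\Sigma$ form a prime ideal. The set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. Fernando [7] proved that a $d$-dimensional semialgebraic set in which any two points are joined by an analytic path is the image of $\mathbb R^d$ under an analytic semialgebraic map. By (i), this applies to $\Sigma$. □

For $u\in\Sigma$, the space $\ker G_i(u)$ is the top eigenspace of $F_i(u)$ if $i\in\{0\}\cup I(u)$, and is $\{0\}$ otherwise. Put

$$k_i:=\min_{u\in\Sigma}\dim\ker G_i(u),\qquad\Sigma^\circ:=\{u\in\Sigma:\dim\ker G_i(u)=k_i\text{ for }0\le i\le m\}.$$

We call $(k_0,\dots,k_m)$ the *optimal partition* of $\Sigma$. For scalar constraints, it records which of them are active on all of $\Sigma$.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, the following statements hold.*

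(i) *The set $\Sigma^\circ$ is open and dense in $\Sigma$. It is an analytic manifold, and all its components have the same dimension $d$.*

(ii) *At each $u\in\Sigma^\circ$ there are strictly complementary multipliers, that is, matrices $Z_i\succeq0$ with*

$$\sum_{i=0}^mF_i'(u)^*Z_i=0,\qquad\operatorname{tr}Z_0=1,\qquad\operatorname{range}Z_i=\ker G_i(u)\quad(0\le i\le m).$$

(iii) *For $u\in\Sigma^\circ$, let $N_u$ be the normal space of $\Sigma^\circ$ at $u$. Then $K(u)\subset N_u$, and $0$ is an interior point of $K(u)$ relative to $N_u$.*

*Proof* (i) For each $i$, some minor of $G_i$ of order $q_i-k_i$ is not identically zero on $\Sigma$. By Theorem 4.1(ii), it is nonzero on a dense open subset of $\Sigma$. Hence $\Sigma^\circ$ is dense. It is open by upper semicontinuity of the coranks. Its points are generic, so it is an analytic manifold by Lemma 2.2(iv).

Join two points of $\Sigma^\circ$ by an analytic path in $\Sigma$. The path leaves $\Sigma^\circ$ only at zeros of a nonzero analytic function, so it is tame. By Proposition 3.3(i), the dimensions at its endpoints agree.

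(ii) Let the columns of $E_i$ be an orthonormal basis of $\ker G_i(u)$. After reduction at $u$,

$$Lh=-\bigoplus_{i=0}^mE_i^{\top}\big(F_i'(u)h\big)E_i.$$

The point $u$ is balanced, so $L(X)$ meets the semidefinite cone only at $0$. By separation, $L(X)$ is orthogonal to a positive definite matrix. Let $Y_i$ be its diagonal blocks. Since $k_0\ge1$, we may scale them so that $\operatorname{tr}Y_0=1$. Take $Z_i:=E_iY_iE_i^{\top}$.

(iii) The subdifferential formula for $\lambda_{\max}$ gives

$$K(u)=\Big\{-L^*Y':\ Y'=\bigoplus_iY_i'\succeq0,\ \operatorname{tr}Y_0'=1\Big\}.$$

By Lemma 2.2(iv), $N_u=(\ker L)^\perp=\operatorname{range}L^*$, so $K(u)\subset N_u$. Every small $v\in N_u$ equals $-L^*Y'$ for a block diagonal $Y'$ close to $\bigoplus_iY_i$. Then $Y'\succ0$ and $v/\operatorname{tr}Y_0'\in K(u)$, with $0<\operatorname{tr}Y_0'<2$. Since $K(u)$ is convex and contains $0$, it contains $v/2$. □

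*Remark* The computations in (ii) and (iii) are local. What Theorem 4.1 adds is that one partition and one dimension serve for the whole component. Neither (1.2) nor the Lipschitz form of (1.3) can be dropped, as the following examples with $\phi_0=0$ show.

(a) Let $e\ge0$ be a continuous function that vanishes exactly on $(-\infty,0]$. The system $0\le y\le e(x)$ has an error bound, as one sees by moving vertically. Its solution set is a half-line attached to a two-dimensional region. An analytic path in this set that starts inside the half-line has $y\equiv0$. Thus Theorem 4.1(i), (ii) and Theorem 4.2(i) fail. We may take $e\in C^\infty$.

(b) In (a) we may also take $e(x)=[x]_+^2$. Then $y-e(x)=\psi(x,y-x^2)$, where $\psi(a,b)=b+[-a]_+^2$. So a polynomial inner map and a convex piecewise quadratic outer function do not suffice.

(c) The polynomial system $0\le y\le x^{2k}$, $xy\ge0$ has a solution set of the same shape. Let $r$ be the largest constraint violation at $(x,y)$, and let $y'$ be the point of $[0,x^{2k}]$ nearest to $y$. Then $|y-y'|\le r$. If $x<0$, we also have $(y')^{1+1/(2k)}\le|x|y'\le r$. So the distance to the solution set is at most $r+r^{2k/(2k+1)}$. No Hölder exponent below one is therefore sufficient.

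## 5 Applications to nonlinear and polynomial programs

In this section $q_i=1$ for all $i$, so the $\phi_i$ are analytic functions. Let $\Sigma$ and $d$ be as in Sect. 4, and put

$$J:=\{1\le j\le m:\ \phi_j=0\text{ on }\Sigma\}.$$

The next theorem holds at every point of $\Sigma$, including its boundary points and pinch points.

**Theorem 5.1** *Let $\phi_0,\dots,\phi_m$ be analytic and let $u\in\Sigma$.*

(i) *There are positive analytic functions $\lambda_j$, $j\in J$, such that*

$$\phi_0(x)+\sum_{j\in J}\lambda_j(x)\phi_j(x)=\phi_0(u)\quad\text{for all }x\in X\text{ near }u.$$

(ii) *The gradients $\nabla\phi_j(u)$, $j\in J$, have rank $n-d$. Near $u$, the set $M:=\{x:\phi_j(x)=0,\ j\in J\}$ is a $d$-dimensional analytic manifold.*

(iii) *Every analytic germ at $u$ that vanishes on $\Sigma$ lies in the ideal generated by the $\phi_j$, $j\in J$.*

*Proof* Put $J_0:=J\cup\{0\}$. By Theorem 4.2(i), there are points $u_k\in\Sigma^\circ$ converging to $u$. We have $I(u_k)=J$. The tangent space $W_k$ of $\Sigma^\circ$ at $u_k$ has dimension $d$ and is orthogonal to $\nabla\phi_j(u_k)$ for $j\in J_0$.

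If $h\perp W_k$, then $d(u_k+sh,S_{\bar x})=s\|h\|+o(s)$ as $s\downarrow0$. So (4.1), with the constant $\kappa$ belonging to $u$, gives for large $k$

$$\|h\|\le\kappa\max_{j\in J_0}\,[\langle\nabla\phi_j(u_k),h\rangle]_+\qquad(h\perp W_k).$$

Pass to a subsequence along which $W_k\to W$. Then $\nabla\phi_j(u)\perp W$ for $j\in J_0$, and the same inequality holds at $u$ for $h\perp W$. Hence these gradients positively span $W^\perp$. There are thus numbers $\bar\lambda_j>0$ with

$$\nabla\phi_0(u)+\sum_{j\in J}\bar\lambda_j\nabla\phi_j(u)=0.$$

In particular, the gradients indexed by $J$ span $W^\perp$. Choose $J'\subset J$ indexing a basis.

The functions $\phi_j$, $j\in J'$, are part of an analytic coordinate system at $u$. In a small coordinate box, their common zero set $M'$ is a connected $d$-dimensional manifold. Near $u_k$, the set $\Sigma$ is a $d$-dimensional manifold inside $M'$, and so it is open in $M'$. Consequently an analytic germ at $u$ that vanishes on $\Sigma$ vanishes on $M'$. It therefore has the form $\sum_{j\in J'}a_j\phi_j$ with analytic $a_j$. This proves (iii). It also shows that $M=M'$ near $u$, which proves (ii).

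Apply this representation to $\phi_0-\phi_0(u)+\sum_{j\in J}\bar\lambda_j\phi_j$. Its gradient at $u$ is zero, so $a_j(u)=0$ for all $j\in J'$. Put $a_j:=0$ for $j\in J\setminus J'$. Then $\lambda_j:=\bar\lambda_j-a_j$ satisfy (i). □

The restriction to scalar data matters. Viewed as constraints in the three variables $(t,y)$, the system (3.7) has an error bound, but its solution set lies in no two-dimensional $C^2$ manifold at the origin.

For an isolated solution, the next condition is the strong KKT condition of [20].

**Corollary 5.1** *Let $\phi_0,\dots,\phi_m$ be analytic and let $\bar x$ be a local solution of (1.1). Suppose that $S_{\bar x}$ is a $C^1$ submanifold near $\bar x$, with normal space $N$ at $\bar x$. Let $J$ index the constraints that vanish on $S_{\bar x}$ near $\bar x$. Then $\bar x$ is a weak sharp solution if and only if*

$$0\in\operatorname{int}_N\Big(\nabla\phi_0(\bar x)+\sum_{j\in J}\mathbb R_+\nabla\phi_j(\bar x)\Big). \tag{5.1}$$

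*Proof* All gradients in (5.1) lie in $N$. If $\bar x$ is a weak sharp solution, then $J$ is the set used in Theorem 5.1, by Theorem 4.1(ii). Parts (i) and (ii) of Theorem 5.1 then give (5.1).

Conversely, let (5.1) hold. We may assume $N\ne\{0\}$. The set in (5.1) contains a polytope that is a neighborhood of $0$ in $N$. Bounding the multipliers at its vertices, we find $\eta,\tau>0$ with

$$\langle\nabla\phi_0(\bar x),h\rangle+\tau\sum_{j\in J}[\langle\nabla\phi_j(\bar x),h\rangle]_+\ge2\eta\|P_Nh\|\quad\text{for all }h\in X,$$

where $P_N$ is the orthogonal projection onto $N$. For $x$ near $\bar x$, let $u$ be a nearest point in $S_{\bar x}$ and put $h:=x-u$. Then $h$ is normal to $S_{\bar x}$ at $u$, so $\|P_Nh\|\ge\frac34\|h\|$. Since $\phi_0(u)=\phi_0(\bar x)$ and $\phi_j(u)=0$ for $j\in J$, first-order expansion yields (1.3). □

Finally, let the $\phi_i$ be polynomials and let $\Omega$ be nonempty and compact. Put $f:=\phi_0-\min_\Omega\phi_0$ and $g_i:=-\phi_i$. Let $\mathcal T$ be the set of polynomials

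$$\sum_{\alpha\subset\{1,\dots,m\}}\sigma_\alpha\prod_{i\in\alpha}g_i,\qquad\sigma_\alpha\text{ a sum of squares}.$$

Schmüdgen's theorem [17] states that every polynomial positive on $\Omega$ belongs to $\mathcal T$. The associated hierarchy of semidefinite programs attains the optimal value at a finite level exactly when $f\in\mathcal T$.

Nie's finite convergence theorem [15] assumes linear independence, strict complementarity and second-order sufficiency, which force the solution set to be finite. Burgdorf, Scheiderer and Schweighofer [4] treat several classes of infinite zero sets, including faces of polytopes. The last step of the following proof is an order unit argument in their spirit.

**Theorem 5.2** *Let the $\phi_i$ be polynomials and let $\Omega$ be nonempty and compact. Suppose that the set $S$ of global solutions is connected and consists of weak sharp solutions. Let $\mathcal I$ be the ideal of polynomials vanishing on $S$, and let $J:=\{j:g_j\in\mathcal I\}$.*

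(i) *There is a polynomial $s$, positive on all of $\Omega$, with $sf\in\mathcal T$.*

(ii) *One has $f\in\mathcal T$ if and only if $f\in(g_j:j\in J)+\mathcal I^2$.*

*Proof* Here $\Sigma=S$. The ring of analytic germs at a point $u$ is flat over $\mathbb R[x]$. So every analytic solution of a homogeneous linear equation with polynomial coefficients is an analytic combination of polynomial solutions [14, Theorem 7.6]. Freezing the coefficients of the combination at $u$ gives a polynomial solution with the same value at $u$.

Apply this to the identity in Theorem 5.1(i) at each $u\in S$. Combine finitely many of the resulting solutions, using polynomial approximations of a partition of unity on $S$. We obtain polynomials $\mu_0$ and $\mu_j$, all positive on $S$, with

$$\mu_0f=\sum_{j\in J}\mu_jg_j.$$

In the same way, Theorem 5.1(iii) gives for each $b\in\mathcal I$ a polynomial $e_b$, positive on $S$, with $e_bb\in(g_j:j\in J)$.

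Write $a\ge_{\mathcal T}a'$ if $a-a'\in\mathcal T$. Schmüdgen's theorem has two consequences for $g\in\mathcal T$ and a polynomial $a$. First, $Cg\ge_{\mathcal T}\pm ag$ for some $C>0$. Second, if $a>0$ on $\Omega$, then $ag\ge_{\mathcal T}\varepsilon g$ for some $\varepsilon>0$.

Put $v:=f^2+\sum_{j\in J}g_j\in\mathcal T$. Choose $C>0$ so large that $\mu_j+Cf>0$ on $\Omega$ for all $j\in J\cup\{0\}$, and let $s:=\mu_0+Cf+C\sum_{j\in J}g_j$. Then $s>0$ on $\Omega$, and for some $\varepsilon>0$,

$$sf=Cf^2+\sum_{j\in J}(\mu_j+Cf)g_j\ \ge_{\mathcal T}\ \varepsilon v. \tag{5.2}$$

This proves (i).

Suppose that $f\in\mathcal T$. Every term of its representation vanishes on $S$. If $\alpha$ meets $J$, the term lies in $(g_j:j\in J)$. Otherwise $\prod_{i\in\alpha}g_i$ is positive on the dense subset $\Sigma^\circ$ of $S$, so $\sigma_\alpha$ is a sum of squares of elements of $\mathcal I$. This proves necessity in (ii).

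Conversely, let $f\in(g_j:j\in J)+\mathcal I^2$. For $b\in\mathcal I$, the polynomial $(e_b^2+f^2)b^2$ lies in the ideal generated by $f^2$ and the $g_j$, $j\in J$. Since $e_b^2+f^2>0$ on $\Omega$, it follows that $C_bv\ge_{\mathcal T}b^2$ for some $C_b>0$. Every element of $\mathcal I^2$ is a real linear combination of such squares. Hence $f\ge_{\mathcal T}-C'v$ for some $C'>0$.

Rescale $s$ and $\varepsilon$ in (5.2) so that $0<s<1$ on $\Omega$. Then $1-s\in\mathcal T$, and

$$f=\sum_{i=0}^{N-1}(1-s)^i\,sf+(1-s)^Nf\ \ge_{\mathcal T}\ \big(\varepsilon-C'(1-s)^N\big)v.$$

For large $N$, the factor in parentheses is positive on $\Omega$. Therefore $f\in\mathcal T$. □

*Remark* By Theorem 5.1(ii), the membership in (ii) is automatic if $S$ is a point or if the constraints indexed by $J$ are affine. It is not automatic in general. Minimize $y$ subject to $(1+x^2)y\ge0$ and $x^2+y^2\le1$. All solutions are weak sharp and $\mathcal I=(y)$, but $y\notin((1+x^2)y,\,y^2)$. Thus the factor $s$ in (i) cannot always be omitted.
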